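# A Dominated Strong Fermat Rule and the Number of Criteria Needed for Sharp Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many criteria of a vector equilibrium problem must be kept so that a sharp efficient solution stays sharp with a prescribed modulus. The feasible set is convex, and the bifunction has a Fréchet derivative of finite rank $n$ in its second variable at the solution. If the multipliers in the strong Fermat rule are dominated by one ordinary Fermat multiplier of mass $d\ge1$, then $O(nd/\varepsilon^2)$ criteria retain the modulus of that rule up to a factor $1+\varepsilon$. The order $nd$ is optimal. Conversely, $m$ sufficient criteria always give a dominating multiplier of mass $2m$. As an application, for every $m\ge16000n$ we determine, up to constants, the worst loss of modulus caused by keeping $m$ criteria, in every $n$-dimensional space with a bounded projection of proportional rank. In an arbitrary $n$-dimensional space this loss is $O(\max\{n^2/m,\sqrt n\})$, which is best possible for polynomially bounded $m$.

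## 1. Introduction

Let $X,Y$ be real Banach spaces, let $S\subset X$, and let $C\subset Y$ be a closed convex pointed cone. For a bifunction $F:X\times X\to Y$, the vector equilibrium problem (VEP) is to find $\hat x\in S$ such that $F(\hat x,x)\notin -C\setminus\{0\}$ for all $x\in S$. It contains the vector optimization problem (VOP), where $F(\hat x,x)=f(x)-f(\hat x)$, and the vector variational inequality (VVI), where $F(\hat x,x)=T(\hat x)(x-\hat x)$. We assume throughout:

**(H)** $S$ is convex and has more than one point, $\hat x\in S$, $F(\hat x,\hat x)=0$, and $F(\hat x,\cdot)$ has a Fréchet derivative $A$ at $\hat x$.

Extending a notion of Jiménez [1], Li, Wang, Xu, and Wang [2] call $\hat x$ a local sharp efficient solution if $\operatorname{dist}(F(\hat x,x),-C)\ge\eta\|x-\hat x\|$ for some $\eta>0$ and all $x\in S$ near $\hat x$. For strictly differentiable convex problems they characterize this property by the *strong Fermat rule*
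$$\eta\mathbb B_{X^*}\subset A^*(C^+\cap\mathbb B_{Y^*})+N(S,\hat x)\quad\text{for some }\eta>0. \tag{1}$$
Here $\mathbb B$ denotes a closed unit ball, $C^+$ the dual cone, and $N(S,\hat x)$ the normal cone.

The ordinary Fermat rule needs one multiplier. Rule (1) needs one for each point of a ball, and together these may involve every criterion of the problem. We ask how many criteria are really needed.

A *family of criteria* is a set $\Lambda\subset C^+\cap\mathbb B_{Y^*}$ such that $\operatorname{dist}(y,-C)=\sup_{\lambda\in\Lambda}\langle\lambda,y\rangle_+$ for all $y$, where $s_+=\max\{s,0\}$. The main examples are the coordinates of $\ell_\infty^k$ and the point evaluations on a space of continuous functions. We fix such a family and put $q_\lambda=A^*\lambda$.

**Definition 1.** The *modulus* of $I\subset\Lambda$ is
$$\eta(I)=\liminf_{x\to\hat x,\ x\in S\setminus\{\hat x\}}\ \frac{\sup_{\lambda\in I}\langle\lambda,F(\hat x,x)\rangle_+}{\|x-\hat x\|},$$
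with $\eta(\emptyset)=0$. Thus $\hat x$ is a local sharp efficient solution iff $\eta(\Lambda)>0$. For finite-dimensional $X$, the *loss* with $m$ criteria is
$$\kappa_X(m)=\sup\frac{\eta(\Lambda)}{\sup_{|I|\le m}\eta(I)},$$
where the outer supremum runs over all problems on $X$ satisfying (H) and $\eta(\Lambda)>0$.

**Definition 2.** The *dominated strong Fermat rule* holds with modulus $\eta$ and mass $d$ if there is a finitely supported $a:\Lambda\to\mathbb R_+$ with $\sum a_\lambda\le d$ such that
$$0\in\sum a_\lambda q_\lambda+N(S,\hat x), \tag{2}$$
$$\eta\mathbb B_{X^*}\subset\Big\{\sum b_\lambda q_\lambda:\ 0\le b\le a,\ \sum b_\lambda\le1\Big\}+N(S,\hat x). \tag{3}$$

Condition (2) says that $a$ is an ordinary Fermat multiplier. Condition (3) is (1) with all multipliers bounded above by $a$.

The number of criteria needed to decide efficiency has been studied by Helly-type arguments; see [3]. For sharp efficiency in dimension $n$, Steinitz's theorem gives $2n$ criteria but no modulus. Its quantitative form [4] has been studied mainly for the Euclidean norm. In our terms, the loss there is $O(n^2)$ with $2n$ criteria [5] and $O(n^{3/2})$ with $O(n)$ criteria [6]. For larger selections, the usual method approximates the ball by a polytope and applies Carathéodory's theorem to each vertex, as in [7]. With Barvinok's theorem [8], this gives loss $O(\sqrt n)$ in any norm using $O(n^2)$ criteria.

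In this paper, we first prove that if $A$ has finite rank $n$, the dominated rule with mass $d\ge1$ yields $O(nd/\varepsilon^2)$ criteria of modulus $\eta/(1+\varepsilon)$. We also prove a converse (Theorem 7). Then we compare $\kappa_X$ with the least constant $\pi_X(d)$ such that
$$\sum_j\|x_j\|\le\pi_X(d)\max_{u_1,\dots,u_d\in\mathbb B_{X^*}}\ \sum_j\max_{i\le d}|\langle u_i,x_j\rangle| \tag{4}$$
for all finite families $(x_j)$ in $X$. For $d=1$ this is the absolutely summing norm of the identity. If $\dim X=n$ and $m\ge16000n$, we obtain
$$\kappa_X(m)\asymp\pi_X(\lceil m/n\rceil).$$
The upper estimate holds in every space. The lower estimate holds, with a constant depending on $\beta$, when $X$ has a projection of norm at most $\beta$ and rank between $n/3$ and $2n/3$ (Corollary 15). In particular, $O(n^{3/2})$ criteria give loss $O(\sqrt n)$ in every norm, and the exponent $3/2$ cannot be lowered (Corollary 16). Our upper estimates say nothing about $m<16000n$.

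## 2. Notations and Preliminaries

We put $s_-=(-s)_+$. The letter $c$ denotes positive absolute constants, and $\asymp$ denotes equality up to such constants. For $I\subset\Lambda$, let $Q_I=\operatorname{conv}(\{0\}\cup\{q_\lambda:\lambda\in I\})$. For vectors $q_i$ with finitely supported weights $a_i\ge0$, let
$$M(a)=\Big\{\sum b_iq_i:\ 0\le b\le a,\ \sum b_i\le1\Big\}.$$
Apart from an added atom at the origin, this is a zonoid trimmed region [9], also called a metronoid [10].

**Proposition 3.** For $\eta>0$, one has $\eta(I)\ge\eta$ iff $\eta\mathbb B_{X^*}$ lies in the weak\* closure of $Q_I+N(S,\hat x)$. The closure is superfluous if $I$ is finite.

*Proof.* The function $\rho(y)=\sup_{\lambda\in I}\langle\lambda,y\rangle_+$ is sublinear and 1-Lipschitz. By (H), $\eta(I)$ is therefore the infimum of $\rho(Av)/\|v\|$ over the nonzero $v$ in the closed cone generated by $S-\hat x$. The support function of $Q_I+N(S,\hat x)$ equals $\rho(Av)$ on this cone and $+\infty$ elsewhere. Separation gives the equivalence. If $I$ is finite, then $Q_I$ is compact and the sum is weak\* closed. ∎

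The next proposition is the usual Pietsch argument; see [11].

**Proposition 4.** Let $X$ be finite dimensional. If random vectors $u_1,\dots,u_d\in\mathbb B_{X^*}$ satisfy
$$\mathbb E\max_i|\langle u_i,x\rangle|\ge\|x\|/\pi\quad\forall x\in X, \tag{5}$$
then $\pi_X(d)\le\pi$. Conversely, for every $\pi>\pi_X(d)$ there are such random vectors taking finitely many values.

*Proof.* For the first assertion, sum (5) over $x=x_j$.

For the second, consider the functions $x\mapsto\max_i|\langle u_i,x\rangle|$ on the unit sphere. Suppose that their convex hull misses the open convex set of continuous functions exceeding $1/\pi$ everywhere. Separation gives a probability measure under which each of them has integral at most $1/\pi$. The functions are 1-Lipschitz, so approximating this measure by finitely supported ones contradicts (4). ∎

**Remark 5.** The function $\pi_X$ is nonincreasing and at least 1. Splitting a $d$-tuple into groups gives $\pi_X(d')\le\lceil d/d'\rceil\pi_X(d)$.

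We also use three classical results.

**Proposition 6.**

(i) (Prékopa [12].) Marginals of log-concave functions are log-concave.

(ii) (John; see [11].) An $n$-dimensional normed space has an inner product, with norm $|\cdot|\ge\|\cdot\|$, and vectors $x_j$ with $|x_j|=\|x_j\|=\|x_j\|_{X^*}=1$, such that $\sum_j c_j\langle x_j,x\rangle^2=|x|^2$ for all $x$. Here $c_j>0$ and $\sum_j c_j=n$.

(iii) (Weil; see [13, Theorem 5.38].) If $p$ is prime and $g\in\mathbb F_p[t]$ has degree $s$ with $1\le s<p$, then $|\sum_{t\in\mathbb F_p}e^{2\pi ig(t)/p}|\le(s-1)\sqrt p$.

## 3. Optimality Conditions

**Theorem 7 (dominated strong Fermat rule).** Assume (H), and let $\eta>0$.

(i) If $\eta(I)\ge\eta$ for a set $I$ of $m$ criteria, then the dominated strong Fermat rule holds with modulus $\eta$ and mass $2m$.

(ii) Suppose that $A$ has rank at most $n<\infty$ and that the dominated strong Fermat rule holds with modulus $\eta$ and mass $d\ge1$. Then, for every $\varepsilon\in(0,1]$, there is $I\subset\Lambda$ with
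$$|I|\le 8000\,nd/\varepsilon^2,\qquad\eta(I)\ge\eta/(1+\varepsilon).$$

Part (ii) rests on the following selection theorem, which is proved after Lemma 11.

**Theorem 8.** Let finitely many vectors $q_i\in\mathbb R^n$ and weights $a_i\ge0$ satisfy $\sum a_iq_i=0$ and $\sum a_i\le d$, where $d\ge1$. For every $\varepsilon\in(0,1]$ there is a set $I$ of at most $4000nd/\varepsilon^2$ indices such that
$$M(a)\subset(1+\varepsilon)\operatorname{conv}(\{0\}\cup\{q_i:i\in I\}).$$

*Proof of Theorem 7.* Write $N=N(S,\hat x)$ and $q(b)=\sum b_\lambda q_\lambda$.

(i) Let $\mathcal B$ be the set of $b\in\mathbb R^I_+$ with $\sum b_\lambda\le1$ and $q(b)\in\eta\mathbb B_{X^*}-N$. This set is compact. By Proposition 3, each point of $\eta\mathbb B_{X^*}$ lies in $q(b)+N$ for some $b\in\mathcal B$.

For $\lambda\in I$, choose $b^\lambda\in\mathcal B$ with the largest $\lambda$-coordinate. Take $x^*\in\eta\mathbb B_{X^*}\cap(q(b^\lambda)+N)$, and then $c^\lambda\in\mathcal B$ with $-x^*\in q(c^\lambda)+N$. The weight $a=\sum_{\lambda\in I}(b^\lambda+c^\lambda)$ has mass at most $2m$ and satisfies (2). It dominates every element of $\mathcal B$, so (3) holds.

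(ii) By (2), the vector $z^*=-q(a)$ belongs to $N$. Adjoin it to the vectors $q_\lambda$ with weight 1. The enlarged family lies in the range of $A^*$, has weighted sum zero, and has mass at most $2d$. Theorem 8 gives $I$ of the stated size with
$$M(a)\subset(1+\varepsilon)\operatorname{conv}(Q_I\cup\{z^*\})\subset(1+\varepsilon)Q_I+N.$$
Now apply (3) and Proposition 3. ∎

The results closest to Theorem 8 are the following.

- The $\varepsilon$-net theorem [14] captures the smaller region of halfspace depth $1/d$ with $O(nd\log 2d)$ points. For symmetric distributions, the logarithm can be removed after a slight shrinking [15].
- Sampling bounds for asymmetric loss functions [16] are linear in the dimension and the imbalance, up to logarithmic factors.
- Reis and Rothvoss [17] sparsify zonotopes with $O(n/\varepsilon^2)$ segments, which corresponds to bounded $d$.

From [17] we take the idea of using the volume of a Minkowski difference as a potential. Advancing a barrier while adding vectors comes from [18], and moving the center of polarity from [5]. Here we minimize the potential over the center and multiply it by the characteristic function of a cone (see [19]). That factor controls how far the center moves when a vector is added.

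We set up the potential. We may assume that all $a_i>0$ and that the $q_i$ span $\mathbb R^n$, with $n\ge1$. Put
$$r=n+1,\qquad p_i=(q_i,1),\qquad \mathbf e=(0,1)\in\mathbb R^r.$$
Let $K_I$ be the convex cone generated by $\mathbf e$ and the $p_i$, $i\in I$. Call $I$ *admissible* if $K_I$ has interior points. The full index set is admissible, and we denote its cone by $K$. Let
$$\Theta=\{\theta\in\mathbb R^r:\ \langle\theta,\mathbf e\rangle=1,\ \langle\theta,p_i\rangle>0\ \ \forall i\}.$$
This set is nonempty and convex. It is bounded because
$$\sum_ia_i\langle\theta,p_i\rangle=\sum_ia_i\le d\qquad(\theta\in\Theta). \tag{6}$$

For admissible $I$ and $t\ge0$, define
$$D(I,t)=\{z\in\mathbb R^r:\ z+t(x,0)\in K_I\ \ \forall x\in M(a)\},$$
$$G(I,t,\theta)=\int_{D(I,t)\times K}e^{-\langle\theta,z+w\rangle}\,dz\,dw,\qquad\Psi(I,t)=\min_{\theta\in\Theta}G(I,t,\theta).$$
The set $D(I,t)$ lies in $K_I$ and contains a translate of it, so $0<G<\infty$. By Fatou's lemma, $G\to\infty$ at the relative boundary of $\Theta$. Hence the minimum is attained.

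For $z_0\in D(I,1)$ and $s\ge0$ we have
$$D(I,t)+sz_0\subset D(I,t+s)\subset D(I,t).$$
Since $\Theta$ is bounded, $\log\Psi(I,\cdot)$ is nonincreasing and Lipschitz on $[0,\infty)$.

Fix $I$, $t$, and a minimizer $\theta$, and write $D=D(I,t)$. Let $\nu_j$ be the inner unit normals of the facets of $K_I$. Then
$$D=\{z:\langle\nu_j,z\rangle\ge th_j\ \ \forall j\},\qquad h_j=\max_{x\in M(a)}\langle\nu_j,(-x,0)\rangle.$$
Let $\sigma_j$ be the surface integral of $e^{-\langle\theta,z\rangle}$ over the $j$th face of $D$, divided by $\int_De^{-\langle\theta,z\rangle}dz$. Put
$$L=\sum_j\sigma_jh_j,\qquad\alpha_i=\frac{\sum_j\sigma_j\langle\nu_j,p_i\rangle_-}{\langle\theta,p_i\rangle}.$$
Finally, let $(\bar z,\bar w)\in D\times K$ be the barycenter of the probability density $e^{-\langle\theta,z+w\rangle}/\Psi(I,t)$ on $D\times K$.

**Lemma 9.** One has
$$\bar z+\bar w=(2r+tL)\,\mathbf e,\qquad L\le1+d\max_i\alpha_i. \tag{7}$$
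If $t>0$, then also $\partial_t\log G(I,t,\theta)=-L$.

*Proof.* Apply the divergence theorem on $D$ to the fields $ve^{-\langle\theta,z\rangle}$, with $v$ constant, and $ze^{-\langle\theta,z\rangle}$. Both decay exponentially on $D$. We get
$$\sum_j\sigma_j\nu_j=\theta,\qquad\langle\theta,\bar z\rangle=r+tL. \tag{8}$$
The same argument on $K$ gives $\langle\theta,\bar w\rangle=r$.

The gradient of $\log G$ in $\theta$ is $-(\bar z+\bar w)$. At the minimizer it is parallel to $\mathbf e$. Pairing with $\theta$ gives the identity in (7).

For $x=\sum b_iq_i\in M(a)$ we have $(-x,0)=(\sum b_i)\mathbf e-\sum b_ip_i$. Since $\langle\nu_j,\mathbf e\rangle\ge0$, it follows that
$$h_j\le\langle\nu_j,\mathbf e\rangle+\sum_ia_i\langle\nu_j,p_i\rangle_-.$$
Multiply by $\sigma_j$ and sum. By (8), $L\le1+\sum_i a_i\alpha_i\langle\theta,p_i\rangle$, and (6) gives the inequality in (7).

For $t>0$ we have $D(I,t)=tD(I,1)$. A change of variables gives $t\,\partial_t\log G=r-\langle\theta,\bar z\rangle$, which equals $-tL$. ∎

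The next lemma shows that adding an index raises the potential even after the center is minimized again.

**Lemma 10.** For every $i$,
$$\Psi(I\cup\{i\},t)\ge\Big(1+\frac{1-e^{-\alpha_i}}{25}\Big)\Psi(I,t).$$

*Proof.* Put $p=p_i/\langle\theta,p_i\rangle$. For $\theta'\in\Theta$, let $f_{\theta'}(z,w)=e^{-\langle\theta',z+w\rangle}/\Psi(I,t)$.

For $s\ge0$, let $\phi(s)$ be the integral of $f_\theta$ over $\{z\in D:z+sp\in D\}\times K$. By Proposition 6(i), $\phi$ is log-concave. The condition $z+sp\in D$ moves the $j$th face of $D$ inward by $s\langle\nu_j,p\rangle_-$. Hence $\phi(0)=1$ and $\phi'(0+)=-\alpha_i$, so $\phi(1)\le e^{-\alpha_i}$. With $R=\{z\in D:z+p\notin D\}$, this means
$$\ell:=\int_{R\times K}f_\theta\ge1-e^{-\alpha_i}.$$

Fix $\theta'\in\Theta$ and write $\int_{D\times K}f_{\theta'}=1+u$, where $u\ge0$. The sets $D$ and $R+p$ are disjoint and both lie in $D(I\cup\{i\},t)$. Therefore
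$$\frac{G(I\cup\{i\},t,\theta')}{\Psi(I,t)}\ge1+u+e^{-\langle\theta',p\rangle}\int_{R\times K}f_{\theta'}. \tag{9}$$
It suffices to bound the right side below by $1+\ell/25$, so we may assume $u<\ell/25$.

Since $(\theta+\theta')/2\in\Theta$ and $\theta$ is a minimizer,
$$\int_{D\times K}\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2=2+u-2\int_{D\times K}f_{(\theta+\theta')/2}\le u.$$
By the triangle inequality in $L^2$, every measurable $W\subset D\times K$ satisfies
$$\Big(\int_Wf_{\theta'}\Big)^{1/2}\ge\Big(\int_Wf_\theta\Big)^{1/2}-\frac{\sqrt\ell}5.$$

Taking $W=R\times K$ gives $\int_{R\times K}f_{\theta'}\ge16\ell/25$. Taking $W=D\times(K+p)$ gives
$$(1+u)e^{-\langle\theta',p\rangle}\ge(e^{-1/2}-1/5)^2,$$
whence $e^{-\langle\theta',p\rangle}\ge1/7$. So the last term in (9) is at least $\ell/25$. ∎

At $t=0$, half of the indices can be removed at a bounded price. The first step of the proof is a conic form of the Milman–Pajor inequality [20]; see [21] for an entropy argument of the same kind.

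**Lemma 11.** If $I$ is admissible and $|I|\ge4r$, then there is an admissible $J\subset I$ with $|J|=\lceil|I|/2\rceil$ and $\Psi(J,0)\ge e^{-6r}\Psi(I,0)$.

*Proof.* Take $t=0$. Put $\Omega=K_I\times K\subset\mathbb R^{2r}$, $\Psi=\Psi(I,0)$, $\vartheta(z,w)=\langle\theta,z+w\rangle$, and $\bar\omega=(\bar z,\bar w)$. By Proposition 6(i), the function $v(\omega)=\operatorname{vol}(\Omega\cap(2\omega-\Omega))$ is log-concave.

Let $\xi$ be the midpoint of two independent points with density $e^{-\vartheta}/\Psi$ on $\Omega$. It has mean $\bar\omega$ and density $2^{2r}ve^{-2\vartheta}/\Psi^2$. Since $\Omega$ is a cone, $2^{2r}e^{-2\vartheta}/\Psi$ is also a probability density on $\Omega$. Relative entropy is nonnegative, so $\mathbb E\log(v(\xi)/\Psi)\ge0$. Jensen's inequality gives $v(\bar\omega)\ge\Psi$.

Thus $\Omega_0=\Omega\cap(2\bar\omega-\Omega)$ has volume at least $\Psi$. For $(z,w)\in\Omega_0$, identity (7) gives $4r\mathbf e-z-w\in K$. Hence
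$$\langle\theta',z+w\rangle\le4r\qquad\forall(z,w)\in\Omega_0,\ \forall\theta'\in\Theta. \tag{10}$$

Choose $J\subset I$ uniformly among the subsets of the stated size. By Carathéodory's theorem, each $z\in K_I$ lies in $K_{I'}$ for some $I'\subset I$ with $|I'|\le r$. The probability that $I'\subset J$ is at least $(1/2-r/|I|)^r\ge4^{-r}$. So for some $J$, the set $\Omega_0\cap(K_J\times K)$ has volume at least $4^{-r}\Psi$. This $J$ is admissible, and (10) gives
$$\Psi(J,0)\ge e^{-4r}4^{-r}\Psi\ge e^{-6r}\Psi.\qquad∎$$

*Proof of Theorem 8.* Put $\gamma=\varepsilon/(2d)\le1/2$ and $\tau=\gamma/40$. Define
$$\Phi(t)=\max_{I\text{ admissible}}\big(\log\Psi(I,t)-\tau|I|\big).$$
Since $\log(1+(1-e^{-\gamma})/25)>\tau$, Lemma 10 shows that all $\alpha_i\le\gamma$ at any maximizer $I$. By (7), at any maximizer,
$$L\le1+\varepsilon/2. \tag{11}$$

The function $\Phi$ is Lipschitz. For almost every $t>0$, it and all the functions $\log\Psi(I,\cdot)$ are differentiable at $t$. At such a point take a maximizer $I$ and a minimizer $\theta$ for it. The inequalities
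$$\Phi\ge\log\Psi(I,\cdot)-\tau|I|,\qquad\Psi(I,\cdot)\le G(I,\cdot,\theta)$$
are equalities at $t$. Therefore $\Phi'(t)=\partial_t\log G(I,t,\theta)=-L\ge-3/2$.

Now take $t=4r/\varepsilon$ and a maximizer $I$ at $t$. Integration gives $\Phi(t)\ge\Phi(0)-6r/\varepsilon$. If $|I|\ge4r$, then the set $J$ of Lemma 11 gives
$$\Phi(t)\le\log\Psi(I,0)-\tau|I|\le\log\Psi(J,0)+6r-\tau|I|\le\Phi(0)+6r-\tau\lfloor|I|/2\rfloor.$$
In this case $\tau\lfloor|I|/2\rfloor\le12r/\varepsilon$. So in either case $|I|\le1920rd/\varepsilon^2+1$.

By Carathéodory's theorem, $\bar w\in K_{I'}$ for some $I'$ with $|I'|\le r$. Since $\bar z\in D(I,t)$, identity (7) shows that every $x\in M(a)$ satisfies
$$(tx,\ 2r+tL)=\bar z+t(x,0)+\bar w\in K_{I\cup I'}.$$
Thus $x\in(2r/t+L)\operatorname{conv}(\{0\}\cup\{q_i:i\in I\cup I'\})$. By (11), $2r/t+L\le1+\varepsilon$. Finally,
$$|I\cup I'|\le1922\,rd/\varepsilon^2\le4000\,nd/\varepsilon^2.\qquad∎$$

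In the examples below, $S=X$ and $F(x,y)=(\langle q_\lambda,y-x\rangle)_\lambda$ for a finite list of functionals. The range carries the maximum norm and the coordinate order.

**Remark 12.** The order $nd$ in Theorems 7(ii) and 8 is optimal for integers $1\le d\le e^{cn}$.

In this range there are unit vectors $g_1,\dots,g_d\in\mathbb R^n$ with $|\langle g_i,g_j\rangle|\le1/10$ for $i\ne j$. Let $v_0,\dots,v_n$ span $\mathbb R^n$ and sum to zero. Give each vector $(\pm g_j,v_l)$ the weight $1/(n+1)$. Let $X^*$ be their span, with unit ball $M(a)\cap(-M(a))$. Its dimension is at most $2n$, and the dominated rule holds with modulus 1 and mass $2d$.

The unit ball contains $(g_j,0)$. So $\eta(I)\ge1/2$ implies $(g_j/2,0)\in Q_I$. In any convex combination representing this point, all the $v_l$ carry the same total weight, which is at most $1/(n+1)$. If $I$ contains $n_j$ of the vectors $(g_j,v_l)$, pairing with $g_j$ gives $1/2\le1/10+n_j/(n+1)$. Hence $|I|\ge0.4\,nd$.

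**Remark 13.** Condition (2) cannot be omitted. Let $X=\ell_2^{n+1}$. Let $U$ be a symmetric set of $k$ unit vectors in $\mathbb R^n$ whose convex hull contains the ball of radius $1/2$. Take the functionals $k(u,-1)$, $u\in U$, with weights $1/k$, and $(0,1)$ with weight 1. Then $M(a)$ contains $(u/2,0)$ and $(0,\pm1)$, so (3) holds with modulus $1/5$ and mass 2.

For any $m$ selected criteria, there is a unit vector $x$ with $\langle u,x\rangle\le\delta:=c\sqrt{\log(2m)/n}$ for all selected $u$. The direction $(x,\delta)$ shows that $\eta(I)\le\delta$. A constant modulus therefore needs exponentially many criteria.

## 4. Applications

We first estimate the loss in a given space and then return to (VOP) and (VVI). In this section $\dim X=n\ge2$, and $d,m$ are positive integers.

**Theorem 14.**

(i) If $\varepsilon\in(0,1]$ and $m\ge16000nd/\varepsilon^2$, then $\kappa_X(m)\le(1+\varepsilon)\pi_X(d)$.

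(ii) If $E\subset X$ is a subspace of codimension $k$, where $0\le k<n$, then
$$\kappa_X(m)\ge\Big(1+\frac m{(k+1)d}\Big)^{-1}\pi_E(d).$$
This lower bound already holds for unconstrained linear problems with finitely many criteria.

*Proof.* (i) Fix $0<\eta<\eta(\Lambda)$ and $\pi>\pi_X(d)$. Take $u_1,\dots,u_d$ from Proposition 4. Let $\nu$ be the sum of the laws of the $2d$ random vectors $\pm u_i$. It is finitely supported and symmetric, and has mass $2d$.

For any $x$, select a vector among the $\pm u_i$ that maximizes the pairing with $x$. Its law is a probability measure dominated by $\nu$. By (5), the support function of $M(\nu)$ is at least $\|x\|/\pi$. Hence $\mathbb B_{X^*}\subset\pi M(\nu)$.

In finite dimensions, a convex set and its closure have the same interior. So Proposition 3 gives, for each $u$ in the support of $\nu$, a finitely supported $b^u\ge0$ of mass at most 1 with
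$$\eta u\in\sum_\lambda b^u_\lambda q_\lambda+N(S,\hat x).$$
Put $a=\sum_u\nu_ub^u$. It has mass at most $2d$, and it satisfies (2) because $\sum_u\nu_uu=0$. Moreover, $\eta M(\nu)\subset M(a)+N(S,\hat x)$. Thus the dominated rule holds with modulus $\eta/\pi$ and mass $2d$. Apply Theorem 7(ii), and let $\eta\uparrow\eta(\Lambda)$ and $\pi\downarrow\pi_X(d)$.

(ii) Choose $v_0,\dots,v_k$ spanning $E^\perp$ and summing to zero. Fix $\delta\in(0,1)$ and a finite $U\subset\mathbb B_{X^*}$ with $\max_{u\in U}\langle u,x\rangle\ge(1-\delta)\|x\|$ for all $x$. For $R>0$, consider the linear problem with functionals
$$u+Rv_l\qquad(u\in U,\ 0\le l\le k).$$
Since $\max_l\langle v_l,x\rangle\ge0$, we have $\eta(\Lambda)\ge1-\delta$.

Let $|I|\le m$, and let $U_l$ consist of the $u$ selected together with $l$. Put $g_l(x)=\max_{u\in U_l}|\langle u,x\rangle|$, with $g_l=0$ if $U_l$ is empty. Let $\bar g$ be the average of $g_0,\dots,g_k$.

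Each $U_l$ splits into at most $1+|U_l|/d$ groups of size at most $d$. Summing over a nearly extremal family in (4) for $E$, we find a unit vector $x\in E$ with
$$\bar g(x)\le\Big(1+\frac m{(k+1)d}\Big)\frac{1+\delta}{\pi_E(d)}.$$

The numbers $\bar g(x)-g_l(x)$ lie in $[-1,1]$ and sum to zero. So there is $y\in X$ with $\langle v_l,y\rangle=\bar g(x)-g_l(x)$ for all $l$ and $\|y\|\le c_v$, where $c_v$ depends only on the $v_l$. Every selected functional satisfies
$$\langle u+Rv_l,\ x+y/R\rangle\le\bar g(x)+c_v/R.$$
Hence $(1-c_v/R)\,\eta(I)\le\bar g(x)+c_v/R$. The resulting bound is uniform in $I$. Let $R\to\infty$ and then $\delta\to0$. ∎

**Corollary 15.** Let $m\ge16000n$ and $d=\lceil m/n\rceil$. Then $\kappa_X(m)\le c\,\pi_X(d)$. If $X$ has a projection of norm at most $\beta$ and rank between $n/3$ and $2n/3$, then also
$$\kappa_X(m)\ge\frac{\pi_X(d)}{12\beta}.$$
In particular, for all $m\ge16000n$,
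$$\kappa_{\ell_\infty^n}(m)\asymp\max\Big\{1,\frac{n^2}m\Big\},\qquad\kappa_{\ell_2^n}(m)\asymp\max\Big\{1,\sqrt{\frac n{\log(m/n)}}\Big\}.$$

*Proof.* For the upper bound, apply Theorem 14(i) with $\varepsilon=1$ and $\lfloor m/(16000n)\rfloor$ in place of $d$. Then use Remark 5.

Let $P$ be the projection, with range $E_1$ and kernel $E_2$. Applying (4) to the families $(Px_j)$ and $(x_j-Px_j)$ gives
$$\pi_X(d)\le\beta\pi_{E_1}(d)+(1+\beta)\pi_{E_2}(d).$$
So $\pi_{E_i}(d)\ge\pi_X(d)/(3\beta)$ for some $i$. Both subspaces have codimension at least $n/3$, and Theorem 14(ii) gives the lower bound.

In $\ell_\infty^n$, the unit vectors give $\pi_X(d)\ge n/d$. For $d\le n$, a random set of $d$ coordinates in (5) gives equality.

In $\ell_2^n$, let $x$ be uniform on the sphere. Then $\mathbb E\max_{i\le d}|\langle u_i,x\rangle|\le c\sqrt{\log(2d)/n}$ for any $u_i$ in the unit ball. For $d\le2^n$, independent uniform unit vectors $u_i$ attain this order in (5). These standard estimates and Remark 5 give the last formula. ∎

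For spaces without such a projection, we do not know whether the two estimates of Theorem 14 always match. The following bounds hold in every space.

**Corollary 16.** For every $n$-dimensional normed space $X$ and every $m\ge16000n$,
$$\frac n{6\sqrt m}\le\kappa_X(m)\le c\max\Big\{\frac{n^2}m,\sqrt n\Big\}. \tag{12}$$
If also $m\le n^k$ for a positive integer $k$, then some $n$-dimensional space attains the upper bound up to a factor depending only on $k$.

*Proof.* Take $x_j,c_j$ from Proposition 6(ii). For $u_1,\dots,u_d\in\mathbb B_{X^*}$, the Cauchy–Schwarz inequality gives
$$\sum_jc_j\max_i|\langle u_i,x_j\rangle|\le\sqrt n\,\Big(\sum_i|u_i|^2\Big)^{1/2}\le\sqrt{nd}.$$
Hence $\pi_X(d)\ge\sqrt{n/d}$. Apply this to a subspace of codimension $\lfloor n/2\rfloor$, with $d=\lceil m/n\rceil\le2m/n$. Theorem 14(ii) then gives the lower bound in (12).

For the upper bound, let $u_1,\dots,u_d$ be independent, each equal to $x_j$ with probability $c_j/n$. For $\|x\|=1$, put $\xi_i=|\langle u_i,x\rangle|\le1$ and $\mu=\mathbb E\max_i\xi_i$. By Markov's inequality, all $\xi_i\le2\mu$ with probability at least $1/2$. Considering the disjoint events on which exactly one $\xi_i$ exceeds $2\mu$, we get
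$$\mu\ge\frac d2\,\mathbb E\big[\xi_1\mathbf 1_{\{\xi_1>2\mu\}}\big].$$
Therefore $1/n\le\mathbb E\xi_1^2\le4\mu^2+2\mu/d$. Proposition 4 yields $\pi_X(d)\le\max\{\sqrt{8n},\,4n/d\}$, and Corollary 15 applies.

The term $n^2/m$ is attained by $\ell_\infty^n$. For the term $\sqrt n$, we may assume that $n$ is large in terms of $k$, since $\kappa_X\ge1$. Put $s=k+2$ and choose a prime $p\in(n/4,n/2]$. The $p^s$ polynomials $g$ over $\mathbb F_p$ of degree at most $s$ with $g(0)=0$ define unit vectors
$$x_g=p^{-1/2}\big(e^{2\pi ig(t)/p}\big)_{t\in\mathbb F_p}\in\mathbb R^{2p}\subset\mathbb R^n.$$
By Proposition 6(iii), $|\langle x_g,x_h\rangle|\le s/\sqrt p$ for $g\ne h$.

Let $\mathbb B_{X^*}$ be the absolutely convex hull of these vectors and an orthonormal basis of their orthogonal complement. Then $\|x_g\|=1$. The inequality
$$\sum_g\big(|\langle u,x_g\rangle|-s/\sqrt p\big)_+\le1$$
holds at the vertices $u$ of $\mathbb B_{X^*}$, and hence on the whole ball by convexity. Using the family $(x_g)$ in (4), we obtain
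$$\pi_X(m)\ge\big(s/\sqrt p+m/p^s\big)^{-1}\ge c_k\sqrt n.$$
Theorem 14(ii), with $E=X$ and $d=m$, gives $\kappa_X(m)\ge c_k\sqrt n/2$. ∎

Thus, in every norm, guaranteeing a fixed fraction of the modulus requires at least order $n^2$ criteria. For convex problems, the selected criteria work on the whole feasible set.

**Theorem 17.** Let $S\subset X$ be convex with more than one point, let $Y=\ell_\infty^k$ and $C=\mathbb R^k_+$, and let $m\ge16000n$.

(i) Let $f_1,\dots,f_k:X\to\mathbb R$ be convex on $S$ and Fréchet differentiable at a local sharp efficient solution $\hat x$ of (VOP) with modulus $\eta$. Then there is $I$ with $|I|\le m$ such that
$$\max_{i\in I}\big(f_i(x)-f_i(\hat x)\big)\ge\frac\eta{\kappa_X(m)}\|x-\hat x\|\qquad\forall x\in S.$$

(ii) If $\hat x$ is a local sharp efficient solution of (VVI) with modulus $\eta$, then the same conclusion holds with $T_i(\hat x)(x-\hat x)$ in place of $f_i(x)-f_i(\hat x)$.

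The lower bounds of Theorem 14 and Corollaries 15 and 16 hold within each of these two classes.

*Proof.* There are finitely many subsets of criteria, so some $I$ with $|I|\le m$ has $\eta(I)\ge\eta/\kappa_X(m)$. By the proof of Proposition 3,
$$\max_{i\in I}\langle q_i,x-\hat x\rangle\ge\eta(I)\|x-\hat x\|\qquad\forall x\in S.$$
This is (ii). For (i), use the gradient inequality $f_i(x)-f_i(\hat x)\ge\langle q_i,x-\hat x\rangle$. The linear problems in Theorem 14(ii) belong to both classes. ∎
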